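# An analysis of the nonsymmetric Lanczos method with random starting vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-sided Lanczos method, in exact arithmetic and with Gaussian starting vectors, as a means of approximating a simple eigenspace $\mathcal X$ of a matrix $A$ of order $n$ with $\|A\|\le1$. The eigenblock of $\mathcal X$ is assumed to be nonderogatory. Let $\epsilon_k$ be the sine of the angle between $\mathcal X$ and the $k$th Krylov subspace, and let $0<\eta<1$. We show that with high probability the Ritz values reproduce the characteristic polynomial of the eigenblock to within $e^{\eta k}\epsilon_k^2+\eta^k$, whenever this number is at most one. This holds at all steps after the first $O(\log n)$, apart from an exceptional set of vanishing logarithmic density. Applying the Ritz polynomial filter twice recovers $\mathcal X$ to the same accuracy. The constants depend on $\eta$ and on the dimension and conditioning of $\mathcal X$, but not otherwise on $A$. Nothing is assumed about diagonalizability, the position of the wanted eigenvalues in the spectrum, the norm of the oblique projector, or the separation of the Ritz values. Examples show that exceptional steps occur and that ordinary Ritz vectors can fail even at the other steps.

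## 1. Introduction

A large non-Hermitian eigenvalue problem is commonly treated by projecting the matrix $A$ onto a Krylov subspace
$$\mathcal K_k(A,b)=\operatorname{span}\{b,Ab,\dots,A^{k-1}b\}.$$
The nonsymmetric Lanczos method [8] does this with three-term recurrences, so that the cost of a step does not grow with $k$. In exact arithmetic it is the following oblique Rayleigh–Ritz procedure.

**(1.1)**

1. Choose starting vectors $b$ and $c$.
2. Find bases $W$ of $\mathcal K_k(A,b)$ and $V$ of $\mathcal K_k(A^H,c)$ with $V^HW=I$.
3. Form the Rayleigh quotient $B=V^HAW$.
4. For an eigenpair $(\nu,z)$ of $B$, return the Ritz value $\nu$ and the Ritz vector $Wz$.

Suppose that $\mathcal K_k(A,b)$ contains an eigenvector up to an error $\epsilon_k$. For an extreme eigenvalue of a Hermitian matrix, with $c=b$, the error in the Ritz value is of order $\epsilon_k^2$ [13]. One hopes for the same accuracy in general, since the method approximates left and right eigenvectors together.

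Jia and Stewart [6] analyzed the orthogonal procedure $V=W$ for arbitrary matrices and subspaces. They bound the error in the Ritz values by a multiple of $\epsilon_k^{1/k}$, which need not tend to zero when $\epsilon_k$ decreases geometrically. They obtain linear bounds when the wanted Ritz values stay uniformly separated from the others. They close by suggesting that the theory extends to oblique projections for which $\|V\|\|W\|$ stays bounded.

In the Lanczos method neither condition is under the user's control. Exact breakdown is avoided by almost all starting vectors [7], but the classical error bounds [1, 13, 18] involve the norm of the oblique projector or quantities derived from $B$. Shao [15] removes the separation condition for a simple eigenvalue by replacing $V$ with a dense Gaussian matrix, which gives up the short recurrences.

The Ritz values of (1.1) are also the poles of the diagonal Padé approximants of $c^H(z-A)^{-1}b$. Such approximants converge in capacity when the singular set has capacity zero [10], and uniformly in certain domains that are assumed free of their poles [4]. Without such assumptions they can diverge [11].

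The main contribution of this paper is a convergence theory for (1.1) that needs neither of the two conditions. It applies to any simple eigenspace with a nonderogatory eigenblock, wherever its eigenvalues lie. With Gaussian starting vectors and with high probability, the Hermitian accuracy $\epsilon_k^2$ is attained up to a factor $e^{\eta k}$ and a term $\eta^k$, where $\eta$ is as small as we please. We must exclude $O(\log n)$ initial steps and a sparse set of later ones. If step $k$ is given weight $1/k$, the steps from $k_1$ to $k_2$ weigh about $\log(k_2/k_1)$. The exceptional ones weigh at most a constant times $\log(2+\log(k_2/k_1))$.

A second contribution concerns the eigenspace itself. Ritz vectors can be useless even when their Ritz values are accurate and isolated. Squaring the polynomial that defines them, an idea taken from Sonneveld's method for linear systems [16], repairs the defect.

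The analysis compares two pseudospectra of $A$. The smaller one bounds the normalized Lanczos polynomials from above. The larger one bounds their leading coefficients from below, on average. Since the capacity of a pseudospectrum is monotone in its level, the two bounds nearly agree at most steps.

Sections 2 and 3 contain background and hypotheses. Section 4 defines and counts the exceptional steps. Sections 5 and 6 treat Ritz values and eigenspaces. Section 7 gives the two counterexamples, and Section 8 reviews the results and their limits.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms. The norm of a polynomial is that of its coefficient vector. The spectrum of $A$ is $\Lambda(A)$. As in [6], an orthonormal eigenpair $(L,X)$ satisfies $AX=XL$ and $X^HX=I$, and $L$ is its eigenblock. The pair is simple if $\Lambda(L)$ is disjoint from the remaining eigenvalues of $A$. The number $\sin\angle(\mathcal X,\mathcal W)$ is the largest distance from a unit vector of $\mathcal X$ to $\mathcal W$, and
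$$\operatorname{sep}(L,M)=\min_{\|Z\|=1}\|ZL-MZ\|.$$

We need four facts from potential theory [12, 14]. Let $K\subset\mathbb C$ be compact with positive capacity.

* The equilibrium measure $\mu$ maximizes $\iint\log|z-x|\,d\mu\,d\mu$ over probability measures on $K$, and the maximum is $\log\operatorname{cap}K$. The Green function $g_K(z)=\int\log|z-x|\,d\mu(x)-\log\operatorname{cap}K$ is nonnegative and vanishes $\mu$-almost everywhere.
* (Bernstein–Walsh.) If $\deg u\le m$, then $|u(z)|\le e^{mg_K(z)}\max_K|u|$. In particular, a monic $u$ of degree $m$ has $\max_K|u|\ge(\operatorname{cap}K)^m$.
* If $u$ has degree $m$ and leading coefficient $a$, then $\{|u|\le1\}$ has capacity $|a|^{-1/m}$ and Green function $m^{-1}\log^+|u|$.
* The energy form $-\iint\log|z-x|\,d\sigma\,d\sigma'$ is positive semidefinite on differences of compactly supported probability measures of finite energy.

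Fekete points $x_0,\dots,x_m$ of $K$ are points that maximize $\prod_{i\ne j}|x_i-x_j|$. Their Lagrange basis polynomials are bounded by one on $K$.

Write $\operatorname{avg}_{\lambda,r}$ for the mean over the circle $|z-\lambda|=r$. The following lemma quantifies a principle from the theory of orthogonal polynomials [17]: a bounded polynomial whose leading coefficient is nearly maximal nearly attains the Bernstein–Walsh bound.

**Lemma 2.1.** *Let $\vartheta>0$, $0<R\le1$, and $r_*=e^{-2/\vartheta}R$. Let $\alpha>0$ satisfy*
$$\alpha+\sqrt{\alpha\log(4/r_*)}\le\vartheta .$$
*Suppose that $K\subset\{|z|\le2\}$, that $P$ has degree $m\ge1$, that $|P|\le1$ on $K$, and that the leading coefficient of $P$ has modulus at least $(e^\alpha\operatorname{cap}K)^{-m}$. Then for each $|\lambda|\le1$ there is an $r\in[r_*,R]$ for which either $\operatorname{avg}_{\lambda,r}g_K\le\vartheta$ or*
$$\operatorname{avg}_{\lambda,r}\log|P|\ge m\,(\operatorname{avg}_{\lambda,r}g_K-2\vartheta).$$

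*Proof.* Put $u=m^{-1}\log|P|$. Let $\mu'$ be the equilibrium measure of $K'=\{|P|\le1\}\supset K$, and let $\alpha_0=\log(\operatorname{cap}K'/\operatorname{cap}K)\in[0,\alpha]$. Then
$$w:=g_K-u^+=\alpha_0+\int\log|z-x|\,d(\mu-\mu')(x).$$
We have $\int w\,d\mu=0$, and by Fubini's theorem $\int w\,d\mu'=\int g_K\,d\mu'=\alpha_0$. Thus $\mu-\mu'$ has energy $\alpha_0$.

The difference of the uniform measures on the circles of radii $r$ and $4$ about $\lambda$ has energy $\log(4/r)$. The larger circle encloses $K$, so $\operatorname{avg}_{\lambda,4}w\le\alpha_0$. The Cauchy–Schwarz inequality now gives
$$\operatorname{avg}_{\lambda,r}w\le\alpha_0+\sqrt{\alpha_0\log(4/r)}\le\vartheta\qquad(r_*\le r\le R).\tag{2.1}$$

Let $\theta$ be a zero of $P$ at distance $a$ from $\lambda$. On the circle of radius $r$, the maximum of $\log|z-\theta|$ exceeds its mean by at most $\min(r/a,a/r)$. The integral of this quantity against $dr/r$ is at most $2$. Hence for some $r\in[r_*,R]$ the maximum of $u$ on the circle is at most $\operatorname{avg}_{\lambda,r}u+\vartheta$. With (2.1) this yields
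$$(\operatorname{avg}_{\lambda,r}u+\vartheta)^+\ge\operatorname{avg}_{\lambda,r}u^+\ge\operatorname{avg}_{\lambda,r}g_K-\vartheta,$$
which proves the lemma. ∎

## 3. The setting

Let $\|A\|\le1$. Let $(L,X)$ be an orthonormal eigenpair whose eigenspace $\mathcal X$ has dimension $\ell<n$. With $(X\ X_\perp)$ unitary, we assume that
$$(X\ X_\perp)^HA(X\ X_\perp)=\begin{pmatrix}L&*\\0&M\end{pmatrix},\qquad \operatorname{sep}(L,M)\ge\Delta,\quad 0<\Delta\le1.$$
We also assume that $L$ is nonderogatory, since otherwise no Krylov subspace can contain $\mathcal X$. Equivalently,
$$\tau=\max_{\|u\|=\|v\|=1}\bigl|\det(u^HL^{i+j}v)_{0\le i,j<\ell}\bigr|$$
is positive. Always $\tau\le1$, and $\tau=1$ when $\ell=1$. Let $\chi$ be the characteristic polynomial of $L$, and let $d$ be the degree of the minimal polynomial of $A$.

The starting vectors may be independent standard Gaussian vectors, both real or both complex. We also allow $c=b$ with $b$ standard complex Gaussian. In each case the stacked vector $(b,\bar c)$ equals $\Phi g$, where $g$ is a real standard Gaussian vector of length at most $4n$ and $\Phi\Phi^H=I$.

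Fix $\eta,\delta\in(0,1)$ and set
$$\epsilon_k=\sin\angle(\mathcal X,\mathcal K_k(A,b)),\qquad \beta_k=e^{\eta k}\min(\epsilon_k^2,\epsilon_{2k})+\eta^k,\qquad \Gamma=\frac n{\delta\tau}.$$
The letter $C$ denotes constants that depend only on $\ell$, $\Delta$, and $\eta$. We write $u\preceq v$ for $u\le\Gamma^Cv$. We consider steps
$$k\ge k_0=C_0\log\Gamma,$$
where the constant $C_0$ is chosen last. At these steps $e^{\eta k/2}$ dominates each of the finitely many factors $\Gamma^C$ that occur.

Let $U(r)$ be the union of the closed disks of radius $r$ about the eigenvalues of $L$. On its boundary $|\chi|\ge r^\ell$. Taking $Z$ of rank one in the definition of sep shows that $\sigma_{\min}(\lambda-M)\ge\Delta$ for $\lambda\in\Lambda(L)$. Consequently $\chi(z)(z-A)^{-1}$ is analytic on $U(\Delta/2)$, and
$$\|\chi(z)(z-A)^{-1}\|\le C\quad\text{on }U(\Delta/2).\tag{3.1}$$
By Cauchy's formula the spectral projector $S$ onto $\mathcal X$ has norm at most $C$. By the maximum principle, so does the reduced resolvent $Y(z)=(I-S)(z-A)^{-1}$, which is analytic on $U(\Delta/2)$.

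We use the polynomial description of the Lanczos method [5]. Put
$$\varphi(u)=c^Hu(A)b,\qquad D_k[w]=\det\bigl(\varphi(wx^{i+j})\bigr)_{0\le i,j<k},\qquad D_k=D_k[1].$$
If $k\le d$ and $w(A)$ is nonsingular, then $D_k[w]$ is a nonzero polynomial in $(b,\bar c)$. Indeed, the first $k$ moments $\varphi(wx^i)$ can be made equal to $0,\dots,0,1$. Almost surely, therefore, the method runs until step $d$, where it ends with an invariant subspace.

At a step $k<d$ the characteristic polynomial of $B$ is $p_k(z)=D_k[z-x]/D_k$. It satisfies
$$\varphi(p_ku)=0\quad(\deg u<k),\qquad h_k:=\varphi(p_k^2)=D_{k+1}/D_k .\tag{3.2}$$
With either square root, define $\hat p_k=p_k/\sqrt{h_k}$ and $P_k=\hat p_k^2$, and let
$$Q_k(z)=c^H(z-A)^{-1}\hat p_k(A)b,\qquad G_k(z)=c^H(z-A)^{-1}P_k(A)b.$$
Applying (3.2) to $u(x)=(\hat p_k(z)-\hat p_k(x))/(z-x)$ gives
$$G_k=\hat p_kQ_k.\tag{3.3}$$

Randomness enters the convergence proof only through the next lemma. It rests on the familiar fact that a random point is seldom close to an algebraic hypersurface (compare [3]).

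**Lemma 3.1.** *Let $\gamma=1000n^6/\delta$. Fix a set $\mathcal Y$ of at most $20n$ unit vectors and a set $\mathcal Z$ of at most $n$ points in $\{|z|\le2\}\setminus\Lambda(A)$. With probability at least $1-\delta$, the following hold for all $y\in\mathcal Y$, $z\in\mathcal Z$, and $0\le k<d$:*
$$\|b\|,\|c\|\le\gamma,\qquad |y^Hb|,|c^Hy|\ge1/\gamma,\tag{3.4}$$
$$\|P_k(A)b\|\le2\gamma,\qquad |G_k(z)|\ge1/(6\gamma^2).\tag{3.5}$$
*On the same event the matrix $H=(c^HA^{i+j}Sb)_{0\le i,j<\ell}$ satisfies $\|H^{-1}\|\preceq1$.*

*Proof.* Let $F$ be a nonzero polynomial of degree at most $2n$ in $(b,\bar c)$. Call $F$ *tame* if at the chosen point $F\ne0$ and $\|\nabla F\|\le\gamma|F|$. The substitution $(b,\bar c)=\Phi g$ leaves $F$ nonzero and preserves the norm of its gradient.

Fix all coordinates of $g$ but one. The logarithmic derivative in that coordinate exceeds $t$ in modulus only within $2n/t$ of one of at most $2n$ zeros. This has probability at most $4n^2/t$. Taking $t=\gamma/\sqrt{4n}$ and summing over the coordinates, we find that $F$ fails to be tame with probability at most $32n^4/\gamma$.

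We will require at most $24n^2$ polynomials to be tame. By Markov's inequality, the first part of (3.4) fails with probability at most $2n/\gamma^2$. The total probability of failure is thus below $\delta$.

Tameness of $y^Hb$ and $c^Hy$ gives the rest of (3.4).

Every derivative of the monic polynomial $p_k$ with respect to $\bar c$ has degree less than $k$. Hence (3.2) gives $\nabla_{\bar c}h_k=p_k(A)^2b$. If all the $D_k$ are tame, the first inequality in (3.5) follows.

For the second, let $v=p_k/p_k(z)$. In the basis $v,(z-x),\dots,(z-x)x^{k-1}$, the Gram matrix of the functional $u\mapsto\varphi(u/(z-x))$ is block diagonal. The change of basis from the monomials has determinant $\pm1$. Therefore
$$\varphi\Bigl(\frac{v^2}{z-x}\Bigr)=\frac{D_{k+1}[1/(z-x)]}{D_k[z-x]}.$$
Derivatives of $v$ with respect to $\bar c$ vanish at $z$, so by (3.2) the gradient of the left side is $(z-A)^{-1}v(A)^2b$. If both determinants are tame, then $\|(z-A)^{-1}P_k(A)b\|\le2\gamma|G_k(z)|$. It follows that
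$$1=|\varphi(P_k)|\le\|c\|\,\|z-A\|\cdot2\gamma|G_k(z)|\le6\gamma^2|G_k(z)|.$$

Finally, $\det H$ is homogeneous of degree $2\ell$ and has modulus $\tau$ at a pair of unit vectors in $\mathcal X$. Thus one of its partial derivatives of order $2\ell$ is a constant of modulus at least $\tau(2n)^{-2\ell}$. If $\det H$ and the intermediate derivatives leading to this one are tame, then $|\det H|\ge\tau(2n\gamma)^{-2\ell}$. The entries of $H$ are $\preceq1$, so $\|H^{-1}\|\preceq1$. ∎

In Sections 4–6 we work on the event of this lemma. The sets $\mathcal Y$ and $\mathcal Z$ are specified where they are needed, and they do not depend on $b$ or $c$.

## 4. The exceptional steps

We want to apply Lemma 2.1 to $P_k$, whose leading coefficient is $1/h_k$. For $t\ge0$ let
$$K(t)=\{z:\sigma_{\min}(z-A)\le e^{-t}\},\qquad \kappa(t)=\log\operatorname{cap}K(t).$$
The set $K(t)$ lies in $|z|\le2$. The function $\kappa$ is finite, nonincreasing, and at most $\log2$.

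Fix $\vartheta=\eta/8$ and $R=\Delta/4$, and take $r_*$ and $\alpha$ as in Lemma 2.1. Fix a power of two $T$ with
$$T/10\ge5+\eta+\log(1/\eta)+2\log(1/R).\tag{4.1}$$

The next two lemmas relate polynomials in $A$ to polynomials on $K(t)$, in opposite directions.

**Lemma 4.1.** *For all $t\ge0$ and $j\ge0$ there is a monic polynomial $q_j$ of degree $j$ with*
$$\|q_j(A)\|\le\exp(j\kappa(t)+3t+7).$$

*Proof.* Let $a=e^{-t}/4$. In a square grid of mesh $a$, let $F$ be the union of the closed squares that meet $\{\sigma_{\min}(z-A)\le a\}$. The $a$-neighborhood of $F$ lies in $K(t)$. The boundary of $F$ encloses $\Lambda(A)$ and has length at most $16\pi/a$, and the resolvent has norm at most $1/a$ on it. Hence $\|q(A)\|\le8a^{-2}\max_F|q|$ for every polynomial $q$.

Let $x_0,\dots,x_j$ be Fekete points of $F$, and put $v=\prod_{i\ne i'}|x_i-x_{i'}|$. The polynomial $\prod_{i'\ne i}(x-x_{i'})$ attains its maximum modulus on $F$ at $x_i$. The product of these $j+1$ maxima is $v$, so one of them is at most $v^{1/(j+1)}$. Take the corresponding polynomial as $q_j$.

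The average of the uniform measures on the circles of radius $a$ about the $x_i$ is supported in $K(t)$. The extremal property of the equilibrium measure gives
$$(j+1)^2\kappa(t)\ge\log v+(j+1)\log a .$$
Thus $\|q_j(A)\|\le8a^{-3}e^{(j+1)\kappa(t)}\le1024\,e^{j\kappa(t)+3t}$. ∎

**Lemma 4.2.** *Let $N$ be a power of two with $k_0\le N\le2n$ and $\kappa(TN)\ge-T/10$. Then every polynomial $u$ of degree at most $3N$ satisfies*
$$\max_{K(TN)}|u|\le8N\gamma\,\|u(A)b\|.$$

*Proof.* Let $x_0,\dots,x_{3N}$ be Fekete points of $K=K(TN)$. Choose unit vectors $y_i$ with $\|y_i^H(x_i-A)\|\le e^{-TN}$. We put these vectors in $\mathcal Y$. Over all $N$ there are at most $16n$ of them.

Let $m=\max_K|u|$. Since
$$g_K(z)\le\log5+T/10\qquad(|z|\le3),\tag{4.2}$$
we have $|u|\le m(5e^{T/10})^{3N}$ on $|z|=3$. Cauchy's formula on that circle shows that $v_i(x)=(u(x_i)-u(x))/(x_i-x)$ satisfies $\|v_i(A)\|\le3m(5e^{T/10})^{3N}$. Now
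$$u(x_i)\,y_i^Hb=y_i^Hu(A)b+y_i^H(x_i-A)v_i(A)b.$$
Lagrange interpolation and (3.4) give
$$m\le4N\gamma\Bigl(\|u(A)b\|+3\gamma m\,(125e^{-7T/10})^N\Bigr).$$
Here $125e^{-7T/10}<e^{-2}$ and $N\ge k_0$, so the second term contributes at most $m/2$. ∎

Let $N$ be as in Lemma 4.2. The lemma forces $d>3N$. By (3.5) it also shows that $|P_j|\le\gamma^3$ on $K(TN)$ for $j<N$. Because $p_j^2$ is monic,
$$a_j:=\log(\gamma^3|h_j|)-2j\kappa(TN)\ge0\qquad(j<N).$$

To bound these numbers from above we follow Pólya's estimate of Hankel determinants by capacity [9]. For any monic $q_j$ of degree $j$,
$$\prod_{j<N}|h_j|=\bigl|\det(\varphi(q_iq_j))_{i,j<N}\bigr|\le N!\,\gamma^{2N}\prod_{j<N}\|q_j(A)\|^2.\tag{4.3}$$
With Lemma 4.1 this gives
$$\frac1{N^2}\sum_{j<N}a_j\le\kappa(t)-\kappa(TN)+\frac{6t+C\log\Gamma}N\qquad(0\le t\le TN).\tag{4.4}$$

For $k_0\le k<d$, let $N$ be the power of two with $N/2\le k<N$. We call step $k$

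* *regular* if $\kappa(TN)\ge-T/10$ and $a_k\le2\alpha k$;
* *fast* if $\kappa(k)<-T/10$;
* *exceptional* otherwise.

**Theorem 4.3.** *The set $\mathcal E$ of exceptional steps satisfies*
$$\sum_{k\in\mathcal E,\ k_1\le k\le k_2}\frac1k\le C\log\Bigl(2+\log\frac{k_2}{k_1}\Bigr)\qquad(k_0\le k_1\le k_2).\tag{4.5}$$

*Proof.* An exceptional step with $\kappa(TN)<-T/10$ satisfies $\kappa(2Tk)<-T/10\le\kappa(k)$. By monotonicity, any two such steps have ratio less than $2T$. Together they contribute at most $1+\log2T$.

The other exceptional steps have $a_k>2\alpha k$, and hence $1/k\le2a_k/(\alpha N^2)$. Let $I\le2+\log_2(k_2/k_1)$ be the number of blocks $[N/2,N)$ that meet $[k_1,k_2]$, and let $m=\lceil\log_2I\rceil$. Use (4.4) with $t=2^{-m}N$. A block with $\kappa(TN)\ge-T/10$ then contributes at most
$$\frac2\alpha\Bigl(\tilde\kappa(2^{-m}N)-\tilde\kappa(TN)+\frac6I+\frac{C\log\Gamma}N\Bigr),$$
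where $\tilde\kappa=\max(\kappa,-T/10)$.

Now sum over the blocks. Each decrement $\tilde\kappa(2^i)-\tilde\kappa(2^{i+1})$ is counted at most $m+\log_2T$ times, and the decrements total at most $\log2+T/10$. The remaining terms have bounded sum, since $N\ge k_0$. ∎

In particular, there is a constant $C$ such that every interval $[k,Ck]\subset[k_0,d)$ contains a step that is not exceptional.

## 5. The convergence of Ritz values

We can now state the main result.

**Theorem 5.1.** *Assume the setting of Section 3. There are constants $C_0$ and $C$, depending only on $\ell$, $\Delta$, and $\eta$, and a radius $r_1\ge\Gamma^{-C}$, such that the following holds with probability at least $1-\delta$. There is a set $\mathcal E$ satisfying (4.5) such that at every step with*
$$C_0\log\Gamma\le k<d,\qquad k\notin\mathcal E,\qquad \beta_k\le1,\tag{5.1}$$
*exactly $\ell$ Ritz values $\nu_1,\dots,\nu_\ell$, counted with multiplicity, lie within $r_1$ of $\Lambda(L)$. The polynomial $\tilde\chi(z)=\prod_i(z-\nu_i)$ satisfies*
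$$\|\tilde\chi-\chi\|\le\beta_k.$$
*In particular, for a simple eigenvalue $\lambda$ we have $|\nu_1-\lambda|\le e^{\eta k}\epsilon_k^2+\eta^k$.*

The proof has two parts. We first show that $\chi Q_k$ is small near $\Lambda(L)$, and then deduce that $\chi$ nearly divides $p_k$. Fix a step satisfying (5.1), drop the subscript $k$, and put
$$r_0=r_*/n,\qquad \xi=\max_{U(r_0)}|\chi Q|.$$

**Lemma 5.2.** *We have $\xi^2\preceq e^{-\eta k/2}\beta_k$.*

*Proof.* Let $\lambda\in\Lambda(L)$, $|z-\lambda|\le r_0$, and $r_*\le r\le R$. By (3.3), $(\chi Q)^2=(\chi G)^2/P$. By (3.1) and (3.5), $|\chi G|\preceq1$ on $U(2R)$.

Apply the submean inequality to $\log|\chi Q|$ on the circle of radius $r$ about $z$. Moving the center from $z$ to $\lambda$ changes the mean of $\log|P|$ by at most $2kr_0/r\le2$. Therefore
$$|\chi(z)Q(z)|^2\preceq\exp(-\operatorname{avg}_{\lambda,r}\log|P|).\tag{5.2}$$
It remains to bound this mean from below for one value of $r$.

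*Fast steps.* On $|z|\ge2$ the function $zG(z)$ is analytic, is bounded by $4\gamma^2$, and equals one at infinity. By (3.3) it vanishes at the Ritz values $\theta$ in that region. Jensen's formula gives $\prod_\theta\max(1,|\theta|/2)\le4\gamma^2$, and hence $\|p(A)\|\le4\gamma^23^k$. Since $h=\varphi(pq_k)$, Lemma 4.1 with $t=k$ yields
$$|h|\preceq e^{(5-T/10)k}.$$
Also $\operatorname{avg}_{\lambda,R}\log|P|\ge2k\log R-\log|h|$. By (4.1), the right side of (5.2) with $r=R$ is $\preceq e^{-\eta k}\eta^k$.

*Regular steps.* Let $\hat\epsilon=\min(\epsilon_k^2,\epsilon_{2k})$, and choose $m\in\{k,2k\}$ with $\hat\epsilon=\epsilon_m^{2k/m}$. Since $\beta_k\le1$, we have $\hat\epsilon\le e^{-\eta k}$ and $\epsilon_m\le e^{-\eta k/2}$. There is a polynomial $u$ of degree less than $m$ with
$$\|u(A)b-Sb\|\le\epsilon_m\|Sb\|\preceq\epsilon_m.$$
Include in $\mathcal Y$ a unit left eigenvector $y$ of $A$ for each $\lambda\in\Lambda(L)$. Since $y^HS=y^H$, it follows from (3.4) that $|u(\lambda)-1|\preceq\epsilon_m$. Hence $|u(\lambda)|\ge1/2$.

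Because $\chi(A)S=0$, we also have $\|(\chi u)(A)b\|\preceq\epsilon_m$. Let $K=K(TN)$. Lemma 4.2 and the Bernstein–Walsh inequality give
$$|\chi u|\preceq\epsilon_me^{(m+\ell)g_K}.$$
On the other hand, $\operatorname{avg}_{\lambda,r}\log|\chi u|\ge\ell\log r-\log2$. Using (4.2) to bound $\ell g_K$, we obtain for every $r\in[r_*,R]$
$$2k\operatorname{avg}_{\lambda,r}g_K\ge\log(1/\hat\epsilon)-C\log\Gamma .$$
In particular $\operatorname{avg}_{\lambda,r}g_K>\vartheta$.

Regularity says that Lemma 2.1 applies to $P/\gamma^3$. For the radius it supplies,
$$\operatorname{avg}_{\lambda,r}\log|P|\ge\log(1/\hat\epsilon)-\eta k/2-C\log\Gamma.$$
Thus the right side of (5.2) is $\preceq e^{\eta k/2}\hat\epsilon\le e^{-\eta k/2}\beta_k$. ∎

*Proof of Theorem 5.1.* By Lemma 5.2 and the choice of $C_0$, we may take $\xi$ smaller than any fixed power of $1/\Gamma$. Write $\hat p=\chi s_0+\varrho$ with $\deg\varrho<\ell$. For $0\le j<\ell$,
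$$\frac1{2\pi i}\oint_{\partial U(r_0)}z^jQ(z)\,dz=c^HA^j\varrho(A)Sb .$$
The left sides are $\preceq\xi$. The right sides are the entries of $H$ times the coefficient vector of $\varrho$. Hence $\|\varrho\|\preceq\xi$.

Let $G^\circ(z)=c^HY(z)P(A)b$. Then $G-G^\circ=c^H(z-A)^{-1}\varrho(A)^2Sb$, so
$$|G(z)-G^\circ(z)|\preceq\xi^2/|\chi(z)|\quad\text{on }U(r_0).\tag{5.3}$$
By (3.3), $s_0\chi Q-G^\circ=(G-G^\circ)-\varrho Q$. The left side is analytic on $U(r_0)$, and the right side is $\preceq\xi^2$ on the boundary. Therefore
$$|s_0\chi Q-G^\circ|\preceq\xi^2\quad\text{on }U(r_0).\tag{5.4}$$

By (3.5) and Cauchy's estimate, the derivative of $G^\circ$ is bounded on $U(R)$ by $C_1\gamma^2$, where $C_1$ depends only on $\ell$ and $\Delta$. Set
$$r_1=\min\bigl(r_0,\ 1/(48C_1\gamma^4)\bigr).$$
Since $\chi$ is monic, each circle $|z-\lambda|=r_1$ with $\lambda\in\Lambda(L)$ contains a point where $|\chi|\ge r_1^\ell$. Let $\mathcal Z$ consist of one such point for each $\lambda$.

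At these points (3.5) and (5.3) bound $|G^\circ|$ from below. The derivative bound then gives $|G^\circ|\ge1/(12\gamma^2)$ on all of $U(r_1)$. From (5.4) we conclude that
$$|s_0|\ge\frac1{24\gamma^2\xi}\quad\text{on }U(r_1).\tag{5.5}$$

Thus $\hat p/s_0=\chi+E$ on $U(r_1)$, where $E=\varrho/s_0$ is analytic and $|E|\preceq\xi^2$. By Rouché's theorem $p$ has exactly $\ell$ zeros in $U(r_1)$, and they all lie in $U(r_1/2)$.

The polynomial $\tilde\chi-\chi$ has degree less than $\ell$ and interpolates $E$ at these zeros, with multiplicities. Hermite's formula gives
$$\tilde\chi(z)-\chi(z)=\frac1{2\pi i}\oint_{\partial U(r_1)}\frac{\tilde\chi(x)-\tilde\chi(z)}{x-z}\,\frac{E(x)}{\tilde\chi(x)}\,dx.$$
On the contour $|\tilde\chi|\ge(r_1/2)^\ell$. Hence $\|\tilde\chi-\chi\|\preceq\xi^2$, which is at most $\beta_k$ by Lemma 5.2 and the choice of $C_0$. ∎

The separation of the wanted Ritz values from the others, by at least $r_1/2$, is here a conclusion. If $L$ is defective, the individual Ritz values may be in error by order $\beta_k^{1/\ell}$, but their mean is accurate to $\beta_k/\ell$.

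The power two on $\epsilon_k$ cannot be raised. For the largest eigenvalue of a Hermitian matrix, with $c=b$, the error is at least $\Delta\epsilon_k^2$.

## 6. Squared Ritz spaces

Write $p_k=\tilde\chi s$, so that the zeros of $s$ are the unwanted Ritz values. The Ritz space belonging to $\nu_1,\dots,\nu_\ell$ is $\mathcal K_\ell(A,s(A)b)$. However, (3.5) controls $p_k(A)^2b$ and gives no bound on $p_k(A)b$. We therefore use the *squared Ritz space*
$$\hat{\mathcal X}=\mathcal K_\ell(A,s(A)^2b).$$
It can be formed from $b$ and the Ritz values with fewer than $2k$ further products with $A$. The Lanczos bases need not be stored.

**Theorem 6.1.** *On the event of Theorem 5.1, and at every step satisfying (5.1), the space $\hat{\mathcal X}$ has dimension $\ell$. It has an orthonormal basis $\hat X$ for which*
$$\sin\angle(\mathcal X,\hat{\mathcal X}),\quad\|\hat X-X\|,\quad\|\hat X^HA\hat X-L\|\ \le\ \beta_k .$$

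*Proof.* Let $\hat s=\hat p/\tilde\chi$ and $v=\hat s(A)^2b$. Since $\tilde\chi(A)^2v=P(A)b$ and $Y(z)(z-A)=I-S$,
$$\|(I-S)v\|=\Bigl\|\prod_iY(\nu_i)^2\,P(A)b\Bigr\|\preceq1 .$$
The polynomial $\hat s$ has no zeros in $U(r_1)$. By (5.5) and the identity $\hat p=s_0(\chi+E)$, we have $|1/\hat s|\preceq\xi$ on $\partial U(r_1)$. Hence
$$Z=\frac1{2\pi i}\oint_{\partial U(r_1)}\hat s(z)^{-2}(z-A)^{-1}dz$$
satisfies $\|Z\|\preceq\xi^2$ and $ZSv=Sb$.

Let $\deg u<\ell$ and $\|u\|=1$. The bound on $H^{-1}$ gives
$$1\preceq\|u(A)Sb\|\preceq\xi^2\|u(A)Sv\|,$$
whereas $\|u(A)(I-S)v\|\preceq1$. So $u(A)v$ is nonzero, and the sine of its angle with $\mathcal X$ is $\preceq\xi^2$. Thus $\hat{\mathcal X}$ has dimension $\ell$ and $\sin\angle(\mathcal X,\hat{\mathcal X})\preceq\xi^2$.

Aligning principal vectors gives a basis with $\|\hat X-X\|\le\sqrt2\sin\angle(\mathcal X,\hat{\mathcal X})$. For this basis $\|\hat X^HA\hat X-L\|\le2\|\hat X-X\|$. Lemma 5.2 and the choice of $C_0$ complete the proof. ∎

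Since $\hat{\mathcal X}\subset\mathcal K_{2k}(A,b)$, its error is at least $\epsilon_{2k}$. Up to the factor $e^{\eta k}$ and the term $\eta^k$, it is therefore as good as any subspace of $\mathcal K_{2k}(A,b)$.

Geometric bounds on $\epsilon_k$ are available under broad conditions [2]. They now yield iteration counts.

**Corollary 6.2.** *Assume the setting of Section 3, and let $0<\rho<1$. With probability at least $1-\delta$ the following holds. Suppose $\epsilon_k\le\omega\rho^k$ for all $k$, where $\omega\ge1$, and let $0<\zeta<1$. Then at some step*
$$k\le C\log\frac{n\omega}{\delta\tau\zeta}$$
*either the method ends with an invariant subspace or the errors in Theorems 5.1 and 6.1 are at most $\zeta$. Here $C$ depends only on $\ell$, $\Delta$, and $\rho$.*

*Proof.* Take $\eta=\min(1/2,\log(1/\rho))$, so that $\beta_k\le\omega^2\rho^k+2^{-k}$. Apply the remark after Theorem 4.3. ∎

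## 7. Two examples

In this section $b$ and $c$ are independent real Gaussian vectors. The first example shows that the set $\mathcal E$ cannot be dropped. At an exceptional step the method can lose a perfectly conditioned eigenvalue altogether.

**Theorem 7.1.** *There are constants $a>0$ and $\rho<1$ and matrices of every large order $n$ with $\|A\|\le1$ that have the following properties. The vector $e_1$ is a left and right eigenvector for a simple eigenvalue $\lambda$, and $\operatorname{sep}(\lambda,M)\ge a$. With probability at least $a$, at step $n-1$ both Krylov subspaces are within an angle $\rho^n$ of $e_1$, yet no Ritz value is within $a$ of $\lambda$.*

*Proof.* Let $J$ be the nilpotent lower shift of order $m=n-1$, let $\psi(t)=t+t^2/2$, and put
$$A=(\lambda)\oplus\psi(J),\qquad\lambda=-0.53.$$
Multiplication by $2/3$ will normalize $A$. The map $\psi$ takes the closed unit disk injectively onto a cardioid region $\Omega$. The roots of $\psi(t)=\lambda$ have $|t|^2=1.06$, so $\lambda\notin\Omega$. Von Neumann's inequality gives $\operatorname{sep}(\lambda,\psi(J))\ge\operatorname{dist}(\lambda,\Omega)$.

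Write $b=(b_*,b_0,\dots,b_{m-1})$, and similarly for $c$. Let $\hat b(t)=\sum b_jt^j$ and $\hat c(t)=\sum c_{m-1-j}t^j$. With probability bounded away from zero,
$$\tfrac12\le|b_*|,|c_*|\le1,\qquad\|b\|,\|c\|\le n,\qquad|\hat b(t)|,|\hat c(t)|\ge1\quad(|t|\le2/3).$$
For the last condition it suffices that the constant terms dominate the others. We work on this event.

By Runge's theorem there is a fixed polynomial $u$ with $u(\lambda)=1$ and $|u|\le1/2$ on $\Omega$. Then $\|u(\psi(J))\|\le1/2$, and the powers of $u$ prove the assertion about the Krylov subspaces.

Let $f(x)=c^H(x-A)^{-1}b$. The second block contributes the residue at $t=0$ of $\hat b(t)\hat c(t)t^{-m}/(x-\psi(t))$. Moving the contour to $|t|=1$ gives
$$f(\psi(t))=\frac{\hat b(t)\hat c(t)}{t^m\psi'(t)}+O(n^2)\qquad(0<|t|\le2/3).$$
Hence $|t^mf(\psi(t))|\ge1/2$ there for large $n$. So $f$ has no zeros inside the curve $\Sigma=\psi(\{|t|=2/3\})$, and $|f(x)x^{2m}|\ge\frac12(8/27)^m$ on $\Sigma$.

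Let $\chi_A(x)=(x-\lambda)x^m$. The polynomial $f\chi_A$ is prime to $\chi_A$. By (3.2), $p_mf\chi_A$ is congruent to a nonzero constant modulo $\chi_A$. Hence $p_m/\chi_A$ is a nonzero multiple of the sum of the principal parts of $1/(f\chi_A^2)$ at $\lambda$ and $0$. For $z\notin\Omega$ it follows that $p_m(z)/z^m$ is a nonzero multiple of
$$\frac1{b_*c_*\lambda^{2m}}+\frac1{2\pi i}\oint_\Sigma\frac{z-\lambda}{z-x}\,\frac{dx}{f(x)(x-\lambda)^2x^{2m}} .$$
The integral is $O((27/8)^m)$ uniformly in $z\notin\Omega$. Since $\lambda^2<8/27$, the first term dominates. Thus every Ritz value lies in $\Omega$. ∎

The second example shows that Theorem 6.1 is false for ordinary Ritz vectors.

**Theorem 7.2.** *For each $\omega>1$ there are matrices $A$ of order $2N+O(1)$, with $\|A\|\le1$, that have a simple eigenpair $(\lambda,e_1)$ with $\operatorname{sep}(\lambda,M)\ge1/40$ and the following property. With probability tending to one as $N\to\infty$,*
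$$\epsilon_k\le N^{O(1)}1.1^{-k}\qquad(N/\omega\le k<N),$$
*but at all except $o(N)$ of these steps every Ritz vector $\tilde x$ whose Ritz value lies in the unit disk satisfies*
$$\cos\angle(e_1,\tilde x)\le N^{O(1)}(1.1/1.14)^k .$$

*Proof.* Choose $j_0$ with $(7/8)^{j_0}\le1/\omega$, and fix distinct points $\lambda_0,\dots,\lambda_{j_0}$ on the left half of the circle $|z|=1/2$. Let $A$ be the direct sum of the scalar $\lambda=1.1/4$, the diagonal matrix of the $2N$th roots of unity divided by $4$, and the blocks $\lambda_j+J_j$, where
$$J_j=\frac14\begin{pmatrix}0&0&0\\1&0&0\\0&2^{-s_j}&0\end{pmatrix},\qquad s_j=0.8N(7/8)^j.$$
In this proof $\preceq$ hides factors $N^{O(1)}$, with constants depending on $\omega$. Apply Lemma 3.1 with $\delta=1/N$, with the coordinate vectors as $\mathcal Y$, and with one point of $\mathcal Z$ at distance $N^{-C}$ from each $\lambda_j$, for a large $C$. The bound on $\epsilon_k$ follows by multiplying $\prod_j(x-\lambda_j)^3$ by a power of $x$.

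For $k<N$, (3.4), (3.5), and interpolation at the roots of unity show that $|P_k|\le\gamma^3$ on $K=\{|z|=1/4\}$. Hence
$$|\hat p_k(z)|\preceq|4z|^k\qquad(|z|\ge1/4),\tag{7.1}$$
and $a_k:=\log(\gamma^3|h_k|)+2k\log4\ge0$. There are monic $q_i$ of degree $i$ with $\|q_i(A)\|=O(4^{-i})$. So (4.3) gives $\sum_{k<N}a_k=O(N\log N)$, and all but $o(N)$ steps have $a_k\le\sqrt N$. Fix such a step $k\ge N/\omega$, and choose $j$ with $0.7k\le s_j\le0.8k$.

For $0\le i\le3$, let $\pi_i$ be the coefficient of $(z-\lambda_j)^i$ in $\hat p_k$. Let $\sigma_i$ be the coefficient of $(z-\lambda_j)^{-i}$ in $Q_k$. By (7.1), $|\pi_i|\preceq2^k$. For large $N$, Lemma 2.1 applies to $P_k/\gamma^3$ at $\lambda_j$, with $\vartheta=0.005\log2$ and a small fixed $R$. The argument for (5.2), with $(z-\lambda_j)^3$ in place of $\chi$, then gives $|\sigma_i|\preceq2^{-0.99k}$.

Let $b'$ and $c'$ be the parts of $b$ and $c$ in block $j$, and let $m_i=c'^HJ_j^ib'$. Then $|m_0|,|m_1|,|1/m_1|\preceq1$ and $|m_2|\preceq2^{-0.7k}$. Moreover,
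$$\sigma_1=m_0\pi_0+m_1\pi_1+m_2\pi_2,\qquad\sigma_2=m_1\pi_0+m_2\pi_1,\qquad\sigma_3=m_2\pi_0.$$
The first two equations give $|\pi_0|,|\pi_1|\preceq2^{0.3k}$. The second then gives $|\pi_0|\preceq2^{-0.4k}$, and the third gives $|\sigma_3|\preceq2^{-1.1k}$.

The principal part and constant term of $G_k=\hat p_kQ_k$ at $\lambda_j$ are built from the products $\pi_i\sigma_{i'}$ with $i\le i'\le3$. All of these except $\pi_2\sigma_2$ are $\preceq2^{-0.1k}$. By (3.5), the regular part of $G_k$ has derivative $\preceq1$ near $\lambda_j$. The lower bound in (3.5) at the nearby point of $\mathcal Z$ therefore forces $1\preceq|\pi_2\sigma_2|$. Thus $2^{0.99k}\preceq|\pi_2|$.

The triangular matrix $(b',\,J_jb',\,2^{s_j}J_j^2b')$ has an inverse of norm $\preceq1$. Consequently
$$1.14^k\le2^{0.19k}\preceq2^{-s_j}|\pi_2|\preceq\|\hat p_k(A)b\|.$$

The Ritz vector for a Ritz value $\nu$ with $|\nu|\le1$ is $\tilde x=v(A)b$, where $v=\hat p_k/(x-\nu)$. Its norm is at least $\|\hat p_k(A)b\|/2$. One of the circles of radii $1/N$ and $3/N$ about $\lambda$ is at distance at least $1/N$ from $\nu$. The maximum principle on that circle and (7.1) give $|e_1^H\tilde x|\preceq1.1^k$, which completes the proof. ∎

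The failing steps in this example have total weight $\log\omega-o(1)$. When $\omega$ is large, (4.5) shows that most of this weight belongs to steps that are not exceptional. At those steps the Ritz value and the squared Ritz vector are exponentially accurate, while the Ritz vector is nearly orthogonal to the eigenvector.

## 8. Discussion

With Gaussian starting vectors, the accuracy of the nonsymmetric Lanczos method is governed at most steps by the quality of its Krylov subspaces. This holds for every simple eigenspace with a nonderogatory eigenblock, and it requires neither uniform separation nor a bound on $\|V\|\|W\|$. The results parallel those of Jia and Stewart for orthogonal projections: the Ritz values converge, the Ritz vectors may not, and a modified vector restores convergence.

Several restrictions remain. The analysis is for exact arithmetic. The constants are independent of $n$ but large, and the ratio between successive steps guaranteed not to be exceptional grows rapidly as $\eta\to0$. Theorem 7.1 shows that some exceptional set is necessary, but we have not shown that (4.5) is sharp. Nor have we determined whether the factor $e^{\eta k}$ can be replaced by a polynomial in $n$, or the term $\eta^k$ removed. Finally, the choice $c=b$ is covered only for complex $b$. For real $b$, the differentiation in Lemma 3.1 controls $(P_k(A)+P_k(A)^T)b$ in place of $P_k(A)b$.
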